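# A SHORT PROOF OF THE MAIRHUBER–CURTIS THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $S$ be a compact Hausdorff space and let $n>1$. A set $F$ of continuous real functions on $S$ is an *$n$-parameter family* if arbitrary values at any $n$ distinct points are taken by exactly one member of $F$. The linear families of this kind are the spaces in Haar's criterion [5] for uniqueness of best uniform approximation. Mairhuber [6] found that a compact subset of Euclidean space which carries a linear family embeds in the unit circle $C$; see also Sieklucki [10]. Curtis [3, Theorem 8] allowed $S$ to be any compact Hausdorff space and $F$ to be nonlinear, assuming that each point has a neighborhood $N$ on which some $f_1,f_2\in F$ satisfy

$$f_1(y)f_2(z)-f_1(z)f_2(y)\neq 0\qquad (y,z\in N,\ y\neq z). \tag{1}$$

He concluded that $S$ embeds in $C$, and that the image is a proper subset when $n$ is even. We give a short proof of this theorem in its full generality.

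The proof in [3] begins with connected spaces. It establishes local connectedness and metrizability, invokes the arcwise connectedness theorem, and pieces arcs together. It then extends the embedding of each component to an open and closed set, and combines these extensions by Zorn's lemma. The restriction on $n$ comes from a theorem on multiplicities of zeros, which depends on the continuity theorem of Tornheim [11].

We replace the topological steps by one finite construction, which treats connected and disconnected spaces alike. The observation behind it is that the boundary of a closed subset of the line is nowhere dense. Consequently a local coordinate on $S$ can always be cut off either in a gap of its range or inside an interval of its range. At such a cut at most two pieces of $S$ can meet, so the pieces fit together end to end. Multiplicities and the continuity theorem are not needed either. Apart from elementary facts about compact spaces, we use only the connectedness of intervals.

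There are several later treatments. Schoenberg and Yang [9] gave another proof for linear families. McCullough and Wulbert [7] obtained an elementary one by showing that any topological space with a nontrivial linear family has a continuous injection into $C$. Their statement covers noncompact spaces, which ours does not, but it does not cover nonlinear families. Nonlinear families were studied by Dunham [4], and by Braess [2], who extended Mairhuber's theorem to varisolvent functions. The step-by-step comparison above is with [3] only, since the full texts of these other papers were not available to us.

Several ingredients are borrowed. The change of sign used in § 2 goes back to Beckenbach [1] and Tornheim [11], and the comparison with a third function is a classical argument in that subject. The coordinate $f_1/f_2$ and the deduction of the linear case are taken from [3]. Making a finite cover disjoint is a standard device of dimension theory, and joining intervals end to end is familiar from the classification of one-dimensional manifolds. For structure theorems related to Lemma 2, in the setting of locally ordered spaces, see Pikul [8]. Our contribution is the proof of that lemma, and we claim no novelty for its statement.

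In § 2 we determine when a space with an $n$-parameter family can contain a circle. The cutting construction is given in § 3. The theorem and its linear corollary follow in § 4.

**2. $n$-parameter families and circles.** By an *arc* or a *circle* we mean a space homeomorphic to $[0,1]$ or to $C$, respectively. Note that two different members of an $n$-parameter family which agree at $n-1$ points agree nowhere else.

LEMMA 1. *Let $F$ be an $n$-parameter family on $S$, $n>1$, and let $\Gamma\subset S$ be a circle. Then $n$ is odd and $\Gamma=S$.*

*Proof.* If not, there is a set $Z$ of $n-1$ points of $S$ of which an odd number lie on $\Gamma$. Indeed, for even $n$ we take all of them on $\Gamma$, and for odd $n$ we take exactly one outside $\Gamma$. Choose $f,g\in F$ which agree on $Z$ and differ at some other point. The zero set of $g-f$ is then $Z$.

The set $\Gamma\setminus Z$ consists of an odd number of open intervals, on each of which $g-f$ has constant sign. These signs cannot alternate all the way around $\Gamma$. Hence, after interchanging $f$ and $g$ if necessary, there are an arc $J\subset\Gamma$ with end points $a,b$ and a point $z\in Z$ in $J\setminus\{a,b\}$ such that $f<g$ on $J\setminus\{z\}$. Determine $h\in F$ by the $n$ conditions

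$$h=f=g\ \text{ on } Z\setminus\{z\},\qquad h(a)=f(a),\qquad h(b)=g(b).$$

The function $h-f$ is positive at $b$ and has $n-1$ prescribed zeros, none of them in $J\setminus\{a\}$. It has no other zeros, so $h>f$ on the connected set $J\setminus\{a\}$. In the same way $h<g$ on $J\setminus\{b\}$. Thus $f(z)<h(z)<g(z)$, although $f(z)=g(z)$. ∎

**3. Compact spaces which embed locally in the line.** The family $F$ plays no part in this section. Call a point of $S$ *regular* if it has an open neighborhood homeomorphic to an open interval. A *cell* is a compact set $K\subset S$ together with a continuous injection $\phi:K\to[a,b]$, $a<b$, such that $\phi^{-1}(a,b)$ is open in $S$. We call $\phi^{-1}(a,b)$ the *inside* of the cell, and the remaining points of $K$ its *ends*. Since $\phi$ need not be onto, a cell may have two ends, one, or none.

LEMMA 2. *Suppose that each point of the compact Hausdorff space $S$ has a compact neighborhood with a continuous injection into the real line. If $S$ contains no circle, then $S$ embeds in the real line.*

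*Proof.* We first show that each $x\in S$ is inside a cell whose ends are regular. Let $\phi$ be a continuous injection of a compact neighborhood $N$ of $x$ into the line. It is a homeomorphism onto the closed set $\phi(N)$. Take an open interval $W$ about $\phi(x)$ so small that $\phi^{-1}(W)$ lies in the interior of $N$. Open subsets of $W$ then have inverse images open in $S$.

The boundary of $\phi(N)$ contains no interval, so we may choose $a,b\in W$ off this boundary with $a<\phi(x)<b$. Each of $a,b$ either lies outside $\phi(N)$ and gives no end, or lies in an open interval contained in $W\cap\phi(N)$ and gives a regular end. Thus $\phi^{-1}[a,b]$ is the required cell.

By compactness finitely many such cells cover $S$. Let $B$ be the finite set of all their ends. Whenever a point $p\in B$ is inside one of the cells, split that cell into $\phi^{-1}[a,\phi(p)]$ and $\phi^{-1}[\phi(p),b]$. After finitely many splittings we have cells

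$$\phi_j:K_j\to I_j,\qquad j=1,\dots,m,$$

which cover $S$, and the ends of $K_j$ are exactly the points of $K_j\cap B$. The inside $K_j\setminus B$ is therefore both open and closed in $S\setminus B$. It follows that the sets

$$V_j=K_j\setminus(B\cup K_1\cup\dots\cup K_{j-1})$$

partition $S\setminus B$ and are open and closed in it. Let $A_j\subset K_j$ be the closure of $V_j$ in $S$.

A point outside $B$ belongs to exactly one $A_j$. A point $p\in B$ belongs to exactly one or two. For $p$ is regular, so it has an open interval neighborhood $D$ with $D\cap B=\{p\}$. Each of the two halves of $D\setminus\{p\}$ is connected, and hence lies in a single $V_j$. The point $p$ is in the closures of the one or two sets so obtained, and $D$ misses all the others.

By translation we may take the intervals $I_j$ to be disjoint. For each point $p$ which belongs to two sets $A_i$ and $A_j$, identify the end point $\phi_i(p)$ of $I_i$ with the end point $\phi_j(p)$ of $I_j$. No end point is used twice, because $\phi_i(p)$ determines $p$, and $p$ belongs to no third set. If the identifications are made one at a time, each either joins two arcs into one or closes an arc into a circle. The resulting space $G$ is thus a finite disjoint union of arcs and circles.

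Regarded as maps into $G$, the restrictions $\phi_j|A_j$ agree wherever two of them are defined. Since the $A_j$ form a finite closed cover of $S$, they define a continuous map $\Phi:S\to G$. This map is injective, because each $\phi_j$ is injective and we have identified only images of the same point of $S$. As $S$ is compact, $\Phi$ is an embedding.

Finally, $S$ contains no circle, so from each circle of $G$ we can delete a point which is not in $\Phi(S)$. What remains is a finite disjoint union of intervals, and these can be placed side by side in the line. ∎

**4. The embedding theorem.** The following statement contains [3, Theorem 8]. The functions in (1) are not required to belong to $F$.

THEOREM. *Let $S$ be a compact Hausdorff space which carries an $n$-parameter family, $n>1$. Assume that each point of $S$ has a neighborhood $N$ on which there are continuous real functions $f_1,f_2$ satisfying* (1). *Then either $S$ embeds in the real line, or $S$ is a circle and $n$ is odd. In particular $S$ is homeomorphic to a subset of $C$, and for even $n$ this subset is necessarily proper.*

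*Proof.* If $S$ contains a circle, Lemma 1 gives the second alternative. Otherwise Lemma 2 gives the first, once we verify its local hypothesis at each $x\in S$.

This is trivial if $x$ is isolated. If it is not, (1) shows that $f_1(x)$ and $f_2(x)$ are not both zero, say $f_2(x)\ne0$. Choose a compact neighborhood of $x$ in $N$ on which $f_2$ does not vanish. There $f_1/f_2$ is continuous, and by (1) it is injective.

For the last assertion, the line is homeomorphic to $C$ with a point removed, and for even $n$ Lemma 1 shows that $S$ is not a circle. ∎

COROLLARY. *A compact Hausdorff space $S$ which carries a linear $n$-parameter family $F$, $n>1$, embeds in $C$. For even $n$ the image is a proper subset.*

*Proof.* We may suppose $S$ infinite, so that $F$ has dimension $n$. Given $x\in S$, choose a set $P$ of $n-2$ points different from $x$, and two linearly independent functions $f_1,f_2\in F$ which vanish on $P$. If (1) failed at two distinct points $y,z\notin P$, a nontrivial linear combination of $f_1$ and $f_2$ would vanish at the $n$ points of $P\cup\{y,z\}$, and hence identically. This is impossible. So (1) holds on the neighborhood $S\setminus P$ of $x$, and the theorem applies. ∎
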